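# Sharp Robustness Trade-offs for $\ell_\infty$ and Spatial Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that resists one kind of adversarial perturbation can be forced to fail against another. Tramèr and Boneh proved this for $\ell_\infty$-noise and spatial transformations, in a Gaussian task with one strong feature and $d$ weak ones. If the spatial adversary can move the strong feature to $N$ positions, every classifier has average risk at least $1/2-O(1/\sqrt N)$. We determine the true size of this error term.

For image translations, at the same noise radius, we improve the bound to $1/2-O(e^{-cN^{2/3}}+1/\sqrt d)$. Both the exponent $2/3$ and the term $1/\sqrt d$ are optimal. We then show that the error term is exactly zero once the noise radius is increased by $O(1/N)$. Against the union of the two attacks it is exactly zero at a *smaller* radius, provided $N\ge C\sqrt d$, and we identify the critical radius. These results require the strong feature to have smaller variance than the weak ones, a condition we show is necessary. We also find the critical radius for the union of $\ell_\infty$ and $\ell_1$-noise.

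## 1 Introduction

Image classifiers can be fooled by faint pixel noise, and also by shifting or rotating the input slightly [7]. A useful defense has to handle both. Tramèr and Boneh [18] showed that the two goals can conflict for purely statistical reasons. They call two perturbation types *mutually exclusive* if no classifier has a lower average risk against them than a constant classifier.

Their analysis uses a task of Tsipras et al. [19], in which $d$ weak features have mean $\pm\eta$. They prove that $\ell_\infty$-noise of radius $\epsilon=2\eta$ and $\ell_1$-noise of radius $2$ are mutually exclusive. For $\ell_\infty$-noise and a spatial adversary with budget $N$, their conclusion is only approximate: it leaves the defender an advantage of $O(1/\sqrt N)$ over a constant classifier. This raises the question we study:

> *How much robustness to both pixel noise and spatial transformations is really attainable, and when is there none at all?*

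We first consider translations, the motivating example of [18]. We reduce the construction of an attack to matching two random point sets in the plane. The optimal advantage turns out to decay like $e^{-\Theta(N^{2/3})}$, until it reaches a floor of order $1/\sqrt d$.

We next show that the advantage can vanish in finite dimension. A bound on total variation does not give this, because a classifier can profit from very rare inputs. Our main tool is a transport inequality with no error term. It also lets us locate the noise radius at which an adversary that picks the worse attack for each input defeats every classifier.

The table compares the bounds on the defender's advantage.

| Second attack | Risk | Tramèr and Boneh [18] | This paper |
|---|---|---|---|
| Translations | average | $O(N^{-1/2})$ at $\epsilon=2\eta$ | $e^{-\Theta(N^{2/3})}+\Theta(d^{-1/2})$ at $\epsilon=2\eta$ |
| Spatial | average | $O(N^{-1/2})$ for $\epsilon\ge2\eta$ | $0$ for $\epsilon\ge2\eta+C/N$ |
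| Spatial, $N\ge C\sqrt d$ | union | $O(N^{-1/2})$ at $\epsilon=2\eta$ | $0$ above a sharp radius $\lambda_*\eta<2\eta$ |
| $\ell_1$-noise | union | $0$ at $\epsilon=2\eta$ | $0$ from a sharp radius $\lambda_1\eta<2\eta$ |

## 2 Sharp Limits to Multi-perturbation Robustness

The closest earlier results are Theorems 1 and 2 of [18], and we know of no later improvement of their bounds. Subsequent work changes the question. Kamath et al. [12] prove a trade-off for random, rather than worst-case, transformations on a modified distribution. Rowe et al. [16] show that linear classifiers fail against a *composition* of the two attacks when $\epsilon=2\eta$ and $N=d/8$.

For a single perturbation type, Bhagoji et al. [2] and Pydi and Jog [15] express the optimal risk through optimal transport, and Dobriban et al. [6] compute optimal classifiers using Gaussian isoperimetry. We use both viewpoints. The link between random shifts and matchings comes from work on shift-coupling and "extra head" schemes [17, 10, 11]. The exponent $2/3$ is inherited from the matching theorem of Leighton and Shor [13] and its lattice counterpart [5].

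### 2.1 Risks and Advantages

Classifiers are Borel maps $f:\mathbb R^{d+1}\to\{-1,+1\}$. The adversarial risk of $f$ for a perturbation set is the probability that some perturbation in the set makes $f$ err. Given two sets, $\mathcal R^{\rm avg}(f)$ is the mean of the two risks, and $\mathcal R^{\max}(f)$ is the risk for their union. The optimal *advantages* are
$$\Delta^{\rm avg}=\tfrac12-\inf_f\mathcal R^{\rm avg}(f),\qquad \Delta^{\max}=\tfrac12-\inf_f\mathcal R^{\max}(f).$$
We have $0\le\Delta^{\max}\le\Delta^{\rm avg}$, and mutual exclusivity means $\Delta^{\rm avg}=0$. The first set is always the closed $\ell_\infty$-ball of radius $\epsilon$.

### 2.2 The Task and the Spatial Adversaries

As in [18, Theorem 2], the label $y$ is uniform on $\{-1,+1\}$. Given $y$, the features are independent, with
$$x_0\sim\mathcal N(y,\alpha^{-2}),\qquad x_1,\dots,x_d\sim\mathcal N(y\eta,1),\qquad \eta=\alpha/\sqrt d .$$
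**Unless stated otherwise, $\alpha>1$ is fixed.** The numerical example in [18] has $\alpha=2$. Positive constants $c,C$ may depend on $\alpha$ and change from line to line. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\gamma$ for standard Gaussian measure in any dimension.

A spatial adversary with budget $N$ chooses from a set $\Pi$ of coordinate permutations, each of which sends $x_0$ to one of $N\le d+1$ fixed positions. There are two basic examples.

- **Translations, $\Pi_{\rm tr}$.** The features form an $n\times n$ image, with $x_0$ at the origin. The adversary shifts it cyclically by at most $k\ge1$ pixels along each axis, so $N=(2k+1)^2$.
- **Window permutations, $\Pi_{\rm win}$.** The adversary permutes positions $0,\dots,N-1$ and fixes the rest. The attack constructed in [18] is of this kind.

Call $\Pi$ *$N$-rich* if there are permutations $\tau_0,\dots,\tau_{N-1}$ that send position $0$ to distinct positions, with $\tau_j^{-1}\tau_i\in\Pi$ for all $i,j$. The set $\Pi_{\rm win}$ is $N$-rich. The shifts in $\{0,\dots,k\}^2$ show that $\Pi_{\rm tr}$ is $\lceil N/4\rceil$-rich.

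Each attack alone is easy to resist. For small $\epsilon$, the classifier $\operatorname{sign}(x_0)$ has accuracy about $\Phi(\alpha)$ under noise. The classifier $\operatorname{sign}(\sum_i x_i)$ has accuracy about $\Phi(\alpha)$ under any permutation.

### 2.3 Translations Leave a Stretched-Exponential Advantage

The attack of [18] hides $x_0$ among a fixed group of $N$ features, whose sum still reveals a little about its sign. A translation also moves features into and out of any such group. An adversary that chooses the shift after seeing the image can therefore spread the evidence over a region far larger than $N$ pixels.

**Theorem 1.** *Let $\epsilon=2\eta$ and $\Pi=\Pi_{\rm tr}$. Every classifier satisfies*
$$\mathcal R^{\rm avg}(f)\ \ge\ \frac12-C\Big(e^{-cN^{2/3}}+\frac1{\sqrt d}\Big).$$
*Conversely, if $d\ge C$, some classifier satisfies*
$$\mathcal R^{\rm avg}(f)\ \le\ \frac12-c\Big(e^{-CN^{2/3}}+\frac1{\sqrt d}\Big).$$

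The proof is in Appendix B. The first bound carries over to any adversary whose options include these translations, such as one that can also rotate. Its error term is always $O(1/\sqrt N)$. It reaches $O(1/\sqrt d)$ once $N\ge C(\log d)^{3/2}$, whereas the earlier bound needs $N$ of order $d$ for this.

### 2.4 Small $\ell_\infty$ and Spatial Perturbations are Exactly Mutually Exclusive

A radius of $2\eta$ is used up entirely in reversing the weak features. With slightly more, the noise can also erase the remaining trace of $x_0$.

**Theorem 2.** *If $\Pi$ is $N$-rich and $\epsilon\ge2\eta+C/N$, then $\mathcal R^{\rm avg}(f)\ge1/2$ for every classifier $f$.*

The proof is in Appendix C. When $N\gg\sqrt d$, the required radius is $(2+o(1))\eta$.

### 2.5 Against a Union, a Radius Below $2\eta$ Suffices

For $\lambda\in[1,2]$, put $r=\alpha(1-\lambda/2)$ and $R=\alpha(3\lambda/2-1)$, so that $0\le r\le R$. Let $p_\pm$ be the density of $\mathcal N(\pm1,\alpha^{-2})$. Define
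$$\Gamma(\lambda,\mu)=\int_{\mathbb R}\max\big\{p_+\Phi(\mu+r)+p_-\Phi(-\mu-R),\ \ p_+\Phi(\mu-R)+p_-\Phi(r-\mu)\big\},$$
$$\lambda_*=\inf\{\lambda\in[1,2]:\ \Gamma(\lambda,\mu)\le1\text{ for all }\mu\in\mathbb R\}.$$
At radius $\lambda\eta$, accuracy $\Gamma/2$ is attained asymptotically by comparing the sum of the features with one of two thresholds, selected by $x_0$. Once these simple classifiers fail, all classifiers do.

**Theorem 3.** *We have $1<\lambda_*<2$. Let $\epsilon=\lambda\eta$.*

1. *If $\lambda>\lambda_*$ and $\Pi$ is $N$-rich with $N\ge C_\lambda\sqrt d$, then $\mathcal R^{\max}(f)\ge1/2$ for every $f$.*
2. *If $\lambda<\lambda_*$ and $d\ge C_\lambda$, then $\Delta^{\max}\ge c_\lambda>0$ for every $\Pi$.*

The proof is in Appendix D. Part 1 covers the original radius $2\eta$. On an $n\times n$ image it needs shifts of only $O(\sqrt n)$ pixels.

A simpler version of the argument sharpens what [18, Theorem 1] gives for a union of $\ell_\infty$ and $\ell_1$-noise. That theorem uses a binary strong feature.

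**Theorem 4.** *Let $\alpha>0$. Let $x_0=y$ with probability $p_0\in[1/2,1)$, and $x_0=-y$ otherwise. Take the second perturbation set to be the $\ell_1$-ball of radius $2$. Let $\lambda_1\in[1,2)$ be the unique $\lambda$ with*
$$p_0\Phi(r)+(1-p_0)\Phi(-R)=\tfrac12 .$$
*If $\epsilon\ge\lambda_1\eta$, then $\mathcal R^{\max}(f)\ge1/2$ for every $f$ and every $d$. If $\epsilon=\lambda\eta$ with $\lambda<\lambda_1$, then $\Delta^{\max}$ stays bounded away from $0$ as $d\to\infty$.*

The proof is in Appendix E. As $p_0\to1/2$, the critical radius tends to half the radius used in [18].

### 2.6 The Hypotheses are Necessary

**Claim 5.**

1. *If $\Pi=\Pi_{\rm win}$, $\eta\le1/4$ and $\epsilon\le2\eta+1/N$, then $\Delta^{\rm avg}\ge c/\sqrt N$.*
2. *If $\Pi=\Pi_{\rm win}$ and $\epsilon\le1/(2N)$, then $\Delta^{\max}\ge c/\sqrt N$.*
3. *If $0<\alpha\le1$, $\epsilon\le1/4$ and $\Pi\in\{\Pi_{\rm tr},\Pi_{\rm win}\}$, then $\Delta^{\max}\ge e^{-C\log^2(2N)}$.*

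The proof is in Appendix F. Part 1 shows that the order $1/N$ in Theorem 2 is optimal. It also shows that no attack confined to the window could give Theorem 1. Part 2 shows that the order $\sqrt d$ in Theorem 3 is optimal. Part 3 shows that Theorems 1–3 all need $\alpha>1$.

## 3 Discussion and Open Problems

The budget $N$ alone does not determine the strength of a spatial adversary. At $\epsilon=2\eta$ and large $d$, window permutations leave an advantage of order $N^{-1/2}$, while translations leave $e^{-\Theta(N^{2/3})}$. Moving the weak features matters, even though their distribution is permutation-invariant, because the move can depend on their values.

We have not made the constants explicit, so our bounds give no numerical guarantee at a small budget such as $N=49$. We also leave open the exact order of $\Delta^{\max}$ for translations throughout the range $N\ll\sqrt d$, and the optimal rates for $\alpha\le1$. Finally, the classifier in Theorem 1 is built for translations alone, and adding rotations might lower the advantage further.

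## A Notation for the Proofs

Let $P_y$ be the law of the input given $y$. Let $A_y^\infty$ be the set of inputs that $f$ labels $y$ under every allowed noise vector, and define $A_y^\Pi$ likewise for permutations. Then
$$4(1-\mathcal R^{\rm avg})=\sum_y\big[P_y(A_y^\Pi)+P_{-y}(A_{-y}^\infty)\big],\qquad 2(1-\mathcal R^{\max})=\sum_yP_y(A_y^\Pi\cap A_y^\infty).\tag{1}$$
These sets are universally measurable. To bound their probabilities from above, it suffices to treat compact subsets. The two brackets in (1) are symmetric, so we only treat $y=+1$.

Let $\mathbf 1$ be the all-ones vector and $m=1-\eta$. Under $P_y$, the vector $x-y\eta\mathbf 1$ has density $z\mapsto L_y(z_0)$ with respect to $\gamma$, where
$$L_y(t)=\alpha\exp\big(-\beta t^2/2+\alpha^2ymt-\alpha^2m^2/2\big),\qquad\beta=\alpha^2-1>0 .$$
For $m\in[0,1]$, the function $L_y$ is uniformly bounded, and uniformly Lipschitz in both $t$ and $m$.

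We use the Gaussian isoperimetric inequality [3, 4]: if $\gamma(E)=\Phi(u)$, then the Euclidean $\delta$-neighborhood of $E$ has measure at least $\Phi(u+\delta)$.

## B Proof of Theorem 1 (Optimal Trade-off for Translations)

We need two published results.

**Theorem 6** (Leighton–Shor [13], in the form of [9, Theorem 1.1]). *Except with probability $CM^{-2}$, the empirical measure of $M\ge2$ independent uniform points in the unit square can be coupled with the uniform measure so that no mass moves farther than $C(\log M)^{3/4}/\sqrt M$.*

**Theorem 7** (Ding–Wirth [5, Theorem 1.6], who note that it is essentially contained in work of Talagrand). *Let $M\ge3$, and let $h_v$, $v\in\{-M,\dots,M\}^2$, be independent standard normals. Then*
$$\mathbb E\max_E\frac{\sum_{v\in E}h_v}{|\partial E|}\ge c(\log M)^{3/4},$$
*where $E$ ranges over connected subsets containing the origin and $\partial E$ is the edge boundary in $\mathbb Z^2$.*

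Index pixels by $\mathbb Z_n^2$, and write $(\theta_iz)_v=z_{v+i}$.

### B.1 The Attack

The bound is trivial for bounded $d$, so assume $\eta\le1$. Let $z\sim\gamma$. For every pixel $i$ and measurable set $E$,
$$P_y(E)=\mathbb E\big[L_y(z_i)\,1\{\theta_iz+y\eta\mathbf 1\in E\}\big].\tag{2}$$

**From weights to points.** Fix a constant $\rho>0$ with $\rho L_\pm\le1$, and view pixels as unit squares. Given $z$, act independently for each pixel $i$ and each *color* $y=\pm1$. With probability $(1-e^{-\rho})L_y(z_i)$, draw a Poisson($\rho$) number conditioned to be positive, and place that many uniform points of color $y$ in the pixel. Otherwise place none.

Given $z$, the expected number of these points is $\rho L_y(z_i)$. Unconditionally, each color is a Poisson process of intensity $\rho$, because the $z_i$ are independent and $\mathbb EL_y(z_i)=1$. The two colors are dependent, which will not matter.

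Call a point of color $+$ in pixel $i$ *safe* if $\theta_iz+\eta\mathbf 1\in A_+^\Pi$. Call a point of color $-$ in pixel $j$ *safe* if $\theta_jz-\eta\mathbf 1\in A_-^\infty$. By (2), the expected number of safe points is
$$\rho n^2\big[P_+(A_+^\Pi)+P_-(A_-^\infty)\big].$$

Two points of opposite colors within distance $k$ cannot both be safe. Indeed, their pixels satisfy $\|i-j\|_\infty\le k$. Safety of the first then gives $f(\theta_jz+\eta\mathbf 1)=+1$. Safety of the second gives the opposite label to the same input, since $\epsilon=2\eta$.

**Matching the points.** Let $\ell_0=\min\{n,\exp(c_0k^{4/3})\}$, with $c_0$ small. Our target is an error of $C/\ell_0$, so we may assume that $\ell_0$ exceeds a large constant. Tile the image by squares of real side length $\ell=n/\lceil n/\ell_0\rceil\in[\ell_0/2,\ell_0]$.

In one tile, the counts $M_+,M_-$ are each Poisson($\rho\ell^2$). List the points of each color in random order, and extend each list with fresh uniform points. Each list is then an i.i.d. uniform sequence. By Chebyshev's inequality, Theorem 6 and a union bound, the following hold except with probability $C\ell^{-2}$:

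- Both counts lie in $[\rho\ell^2/2,\,2\rho\ell^2]$.
- For every $M$ in that interval, the empirical measures of the first $M$ points of the two lists can be coupled within distance $C(\log\ell)^{3/4}$.

For small $c_0$, this distance is at most $k$. By Birkhoff's theorem the coupling can be taken to be a bijection. On this event, match the first $\min(M_+,M_-)$ points of each color. Otherwise match none. By Cauchy–Schwarz, the expected number of unmatched points in the tile is at most
$$\mathbb E|M_+-M_-|+\big(\mathbb E(M_++M_-)^2\cdot C\ell^{-2}\big)^{1/2}\le C\ell .$$

Each matched pair contains at most one safe point. Summing over tiles, the expected number of safe points is at most $\rho n^2+Cn^2/\ell$. Hence $P_+(A_+^\Pi)+P_-(A_-^\infty)\le1+C/\ell_0$. Now (1) gives the first bound. ∎

### B.2 The Classifiers

**The term $1/\sqrt d$.** Take $f(x)=\operatorname{sign}(\sum_{i=0}^dx_i)$, and put $s^2=d+\alpha^{-2}$. Its two robust accuracies add up to
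$$1+\Phi\Big(\frac{d\eta+1}s\Big)-\Phi\Big(\frac{d\eta-1+2\eta}s\Big).$$
For $\eta\le1/2$, this is at least $1+c/\sqrt d$.

It remains to show $\Delta^{\rm avg}\ge e^{-Ck^{4/3}}$. The idea is to find a region whose surplus of positive pixels outweighs its boundary, and to answer $+1$ when the origin lies in that region.

**Choosing the region.** Let $\chi=2\Phi(\alpha)-1>1/2$, so that $\operatorname{sign}(x_0)$ has mean $y\chi$. For $S\subset\mathbb Z^2$, let $S^+$ be the set of $v$ for which $v+\{-k,\dots,k\}^2$ meets $S$. Let $S^-$ be the set of $v$ for which this square is contained in $S$.

**Lemma 8.** *Let $(\xi_v)_{v\in\mathbb Z^2}$ be independent uniform signs. There are $\ell\le e^{Ck^{4/3}}$ and a set $S\subset Q=\{k+1,\dots,\ell-k\}^2$, determined by the signs in $Q$, such that*
$$\mathbb E\Big[\chi\sum_{v\in S}\xi_v-|S^+\setminus S^-|\Big]\ge1 .$$

*Proof.* Let $F(h)=\max_E\big(\sum_{v\in E}h_v-(6k/\chi)|\partial E|\big)$, where $E$ ranges over all subsets of $\{-M,\dots,M\}^2$, including the empty set. For Gaussian $h$, Theorem 7 gives $\mathbb EF\ge c(\log M)^{3/4}-6k/\chi$. This is at least $2$ for $M=\lceil e^{Ck^{4/3}}\rceil$.

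Replace each site by a $q\times q$ block of pixels. These blocks form $Q$, with $\ell=(2M+1)q+2k$. Let $h'_v$ be the sum of the signs in block $v$, divided by $q$. By the $L^1$ Berry–Esseen bound [8], $h'_v$ can be coupled with a standard normal $h_v$ so that $\mathbb E|h'_v-h_v|\le C/q$. Do this independently for each block. Since $F$ is $1$-Lipschitz in $\ell_1$, the choice $q=\lceil CM^2\rceil\ge\max(k,2)$ gives $\mathbb EF(h')\ge1$.

Let $S$ be the union of the blocks of a set $E$ attaining $F(h')$. Each block side on the boundary of $S$ accounts for at most $2k(q+2k)\le6kq$ points of $S^+\setminus S^-$. So the expectation in the lemma is at least $\chi q\,\mathbb EF(h')\ge1$. ∎

If $\sqrt d\le C'\ell^6$, the bound $c/\sqrt d$ already suffices. Assume the opposite, with $C'$ large. In particular $n\ge10\ell$, so wrap-around plays no role below.

**Anchoring the region.** The region must move with the image, so we attach it to an unusually bright pixel. Choose $t$ with $\Phi(-t)=p:=\ell^{-4}$. Let $S_i(x)$ be the set of Lemma 8 computed from the signs of $(x_{i+v})_{v\in Q}$. Define
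$$f(x)=+1\iff\text{some pixel }i\text{ has }x_i>t\text{ and }-i\in S_i(x).$$
Then $f(\theta_ux)=+1$ exactly when some $i$ has $x_i>t$ and $u-i\in S_i(x)$.

For $-i\in\{1,\dots,\ell\}^2$, let $E_i^\pm$ be the event that $x_i>t$ and $-i\in S_i(x)^\pm$. If some $E_i^-$ occurs, all allowed translates of $x$ are labeled $+1$. If no $E_i^+$ occurs, all are labeled $-1$.

First give the weak features mean $0$, and call the resulting laws $P_y^0$. Since $i\ne0$ and $0\notin Q$,
$$P_y^0(E_i^\pm)=p\,\mathbb E\big[(1+y\chi\xi_{-i})\,1\{-i\in S^\pm\}\big].$$
Two distinct events $E_i^-$ occur together with probability at most $p^2$. Bonferroni's inequality and Lemma 8 give
$$\begin{aligned}P_+^0\Big(\bigcup_iE_i^-\Big)-P_-^0\Big(\bigcup_iE_i^+\Big)&\ge p\,\mathbb E\Big[\sum_{v\in S^-}(1+\chi\xi_v)-\sum_{v\in S^+}(1-\chi\xi_v)\Big]-\ell^4p^2\\&\ge2p\,\mathbb E\Big[\chi\sum_{v\in S}\xi_v-|S^+\setminus S^-|\Big]-p\ \ge\ p .\end{aligned}$$
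So the accuracy against translations is at least $1/2+p/2$.

The labels of $x$ and its allowed translates depend only on comparisons of $O(\ell^2)$ fixed pixels with $0$ and $t$. Restoring the means $y\eta$ therefore costs $O(\ell^2\eta)$ in total variation. Noise matters only if one of these pixels is within $2\eta$ of $0$ or $t$, which also has probability $O(\ell^2\eta)$. For large $C'$ we obtain $\Delta^{\rm avg}\ge\Delta^{\max}\ge p/4\ge e^{-Ck^{4/3}}$. ∎

## C Proof of Theorem 2 (Exact Mutual Exclusivity)

In this appendix and in Lemma 14, $x$ denotes a vector in $\mathbb R^N$, and $m\in[0,1]$. The norm $\|\cdot\|$ is always the $\ell_\infty$-norm. Define
$$H_y(x)=\frac1N\sum_jL_y(x_j),\qquad d\nu_y=H_y\,d\gamma,\qquad w_j^y(x)=\frac{L_y(x_j)}{NH_y(x)} .$$
Thus $\nu_y$ is the law of a centered window with the strong feature at a random position. This is the mixture used in [18]. The weights $w^y_j$ form the posterior distribution of that position.

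We measure how atypical a window is by
$$V(x)=\sup_{\psi\ 1\text{-Lipschitz}}\langle\psi\rangle_x,\qquad\text{where }\langle\psi\rangle_x=\frac1N\sum_j\psi(x_j)-\int\psi\,d\gamma .$$
The function $V$ is nonnegative and $1$-Lipschitz for $\|\cdot\|$. Also $|H_y-1|\le CV$ and $\frac1N\sum_j|x_j|\le1+V(x)$.

Theorems 2 and 3 both rest on the following inequality.

**Lemma 9.** *For every $K\ge1$ there are $\Lambda$ and $N_0$, depending only on $K$ and $\alpha$, with the following property. Let $N\ge N_0$, and let $a,b:\mathbb R^N\to[0,1]$ be Borel functions such that*
$$a(x)\,b(x')\le e^{KV(x)-1/K}\,(1-a(x))(1-b(x'))\tag{3}$$
*whenever $\|x-x'\|\le\Lambda/N$. Then $\int a\,d\nu_++\int b\,d\nu_-\le1$.*

### C.1 Two Auxiliary Estimates

**Lemma 10.** *Let $\|x-x'\|\le1$ and $V=V(x)$. For all labels $y,y'$,*
$$w_j^y(x')\le e^{-\beta x_j^2/4}/N\quad\text{if }|x_j|\ge C(1+V),\tag{4}$$
$$\Big|\log\frac{H_y(x)}{H_{y'}(x')}\Big|\le C(1+V),\qquad\Big|\log\frac{w_j^y(x)}{w_j^{y'}(x')}\Big|\le C(1+V+|x_j|).\tag{5}$$

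*Proof.* At least half the coordinates satisfy $|x_j|\le2(1+V)$. Hence $H_y(x')\ge e^{-C(1+V)^2}$, and (4) follows from the formula for $L_y$. In particular $\sum_jw^y_j(x)|x_j|\le C(1+V)$.

We also have $|\log L_y(x_j)-\log L_{y'}(x'_j)|\le C(1+|x_j|)$. By Jensen's inequality,
$$\frac{H_{y'}(x')}{H_y(x)}=\sum_jw_j^y(x)\frac{L_{y'}(x'_j)}{L_y(x_j)}\ge e^{-C(1+V)} .$$
Exchanging $(x,y)$ and $(x',y')$ gives the reverse bound. The bound on the weights follows from their definition. ∎

The next lemma says that a set of atypical windows gains a large factor in measure when it is enlarged slightly.

**Lemma 11.** *For every $\delta>0$ there is $n_\delta$ with the following property. Let $1\le\Lambda\le\sqrt N$, and let $g,h\ge0$ be Borel functions with $g(x)\le h(x')$ whenever $\|x-x'\|\le\Lambda/N$. Then*
$$\int_{V\ge\delta}e^{\Lambda V/4}g\,d\gamma\le n_\delta\int h\,d\gamma .$$

*Proof.* Put $\kappa=\Lambda/N$. For a $1$-Lipschitz $\psi$, let $\gamma_\psi$ be the probability measure on $\mathbb R$ with density $e^{\kappa(\psi-\int\psi\,d\gamma)}/Z$ with respect to $\gamma$. Gaussian concentration gives $Z\le e^{\kappa^2/2}$, so $Z^N\le2$.

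The likelihood ratio of $\gamma_\psi$ to $\mathcal N(\kappa,1)$ is nonincreasing, and its ratio to $\mathcal N(-\kappa,1)$ is nondecreasing. So $\gamma_\psi$ lies stochastically between these two laws, and its quantile coupling with $\gamma$ moves each point by at most $\kappa$. Using this coupling in every coordinate gives
$$\int e^{\Lambda\langle\psi\rangle}g\,d\gamma\le2\int h\,d\gamma.\tag{6}$$

Choose $T$ so that $\psi_0(t)=(|t|-T)_+$ has Gaussian mean at most $\delta/8$. By Arzelà–Ascoli, the $1$-Lipschitz functions that vanish at $0$ and are constant on each side of $[-T,T]$ have a finite $\delta/8$-net $\psi_1,\dots,\psi_q$ in the uniform norm. Any $1$-Lipschitz $\psi$ with $\psi(0)=0$ then satisfies $|\psi-\psi_i|\le\delta/8+\psi_0$ for some $i$. Therefore
$$\langle\psi\rangle\le\langle\psi_i\rangle+\langle\psi_0\rangle+\delta/2 .$$
It follows that $\max_{0\le i\le q}\langle\psi_i\rangle\ge V/4$ wherever $V\ge\delta$. Sum (6) over $\psi_0,\dots,\psi_q$. ∎

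### C.2 Proof of Lemma 9

We couple typical windows by a flow, following Moser [14]. We then show that any gain on atypical windows is paid for by a loss elsewhere. This combination of a tail estimate with isoperimetry on typical points is similar in spirit to [1]. Constants here may depend on $K$.

Fix $\delta\in(0,1)$ so small that $V\le5\delta$ implies $\frac12\le H_\pm\le2$ and $KV\le1/(2K)$. We take $\Lambda$ large and then $N_0$ large. In particular, $\Lambda\le\sqrt N$ and $\kappa:=\Lambda/N\le\delta/2$.

**Step 1: the coupling.** Let
$$W(t)=\frac1{\varphi(t)}\int_{-\infty}^t(L_+-L_-)\varphi .$$
The function $L_+-L_-$ is bounded and has Gaussian mean zero. Hence $|W(t)|\le C\Phi(-|t|)/\varphi(t)\le C$.

For $s\in[0,1]$, put $H^s=(1-s)H_++sH_-$, and consider the flow
$$\dot x_j=\frac{W(x_j)}{NH^s(x)} .$$
Let $\varphi_N$ be the density of $\gamma$ on $\mathbb R^N$. The densities $H^s\varphi_N$ satisfy the continuity equation for this flow, because
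$$\sum_j\partial_j\big(\varphi_NW(x_j)/N\big)=(H_+-H_-)\varphi_N=-\partial_s(H^s\varphi_N).$$

Take $\Lambda\ge4\sup|W|$. Then each coordinate has speed at most $\kappa/2$ on $\{V\le5\delta\}$. So the time-one map $\Psi$ is defined on $U=\{V<4\delta\}$ and moves points by at most $\kappa/2$. By Liouville's formula it carries $\nu_+|_U$ to $\nu_-|_{\Psi(U)}$. Running the flow backwards shows that $\Psi(U)\supset\{V<3\delta\}$.

Draw $X\sim\nu_+$. If $X\in U$, set $X'=\Psi(X)$. Otherwise draw $X'$ from $\nu_-$ conditioned on the complement of $\Psi(U)$. Then $X'\sim\nu_-$. For $t\le3\delta$, if one of $V(X),V(X')$ is at least $t$, the other is at least $t-\kappa/2$.

Write $\mathsf a=a(X)$ and $\mathsf b=b(X')$. When $X\in U$, (3) gives
$$1-\mathsf a-\mathsf b=(1-\mathsf a)(1-\mathsf b)-\mathsf a\mathsf b\ge c(1-\mathsf a)(1-\mathsf b)\ge0.\tag{7}$$
Define
$$\sigma=\mathbb E(1-\mathsf a-\mathsf b)_+,\qquad F(t)=\mathbb E[\mathsf a;\,V(X)\ge t],\qquad G(t)=\mathbb E[\mathsf b;\,V(X)\ge t].$$
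The quantity $(\mathsf a+\mathsf b-1)_+$ is at most $\min(\mathsf a,\mathsf b)$, and it vanishes when $X\in U$. Hence
$$\mathbb E(\mathsf a+\mathsf b)-1\le\min\{F(3\delta),G(3\delta)\}-\sigma .$$
It suffices to show that this minimum is at most $\sigma$.

**Step 2: atypical windows.** Since $a=ab+a(1-b)$, condition (3) implies $a(x)\le e^{KV(x)}(1-b(x'))$. By (5), for $t\ge\delta$, Lemma 11 applies to
$$g=aH_+e^{-C(1+V)}1\{V\ge t\},\qquad h=(1-b)H_-1\{V\ge t-\kappa\}.$$
Choose $\Lambda$ so that $e^{\Lambda V/4-C(1+V)}\ge3n_\delta$ for all $V\ge\delta$. Then
$$\int_{V\ge t}a\,d\nu_+\le\frac13\int_{V\ge t-\kappa}(1-b)\,d\nu_- .$$
The same holds with $(a,\nu_+)$ and $(b,\nu_-)$ exchanged.

Now use $1-\mathsf b\le(1-\mathsf a-\mathsf b)_++\mathsf a$, its counterpart for $1-\mathsf a$, and the relation between $V(X)$ and $V(X')$. For $t\in[2\delta,3\delta]$ we get
$$F(t)\le\tfrac13\big(\sigma+F(t-2\kappa)\big),\qquad G(t)\le\tfrac13\big(\sigma+G(t-2\kappa)\big).$$
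Iterating $J=\lfloor\delta N/(2\Lambda)\rfloor$ times gives
$$F(3\delta)\le\sigma/2+3^{-J}\,\mathbb E\mathsf a,\qquad G(3\delta)\le\sigma/2+3^{-J}\,\mathbb E\mathsf b.\tag{8}$$

**Step 3: typical windows.** Let $A=\{x\in U:a(x)>\frac12\}$ and $B=\{x\in U:b(\Psi x)>\frac12\}$. By (3), no point of $A$ is within $\kappa/2$ of a point of $B$. In particular, one of the two sets has Gaussian measure at most $1/2$. Suppose it is $A$. The other case is identical, with $b\circ\Psi$ and $G$ in place of $a$ and $F$.

By (7), $\gamma(U\setminus(A\cup B))\le C\sigma$. Put $A_0=A\cap\{V<3\delta\}$, so that $\gamma(A\setminus A_0)\le4F(3\delta)$.

The $\kappa/2$-neighborhood of $A_0$ lies in $U\setminus B$. Since $(\log\Phi)'\ge1/4$ on $(-\infty,1]$, isoperimetry shows that this neighborhood has measure at least $(1+\kappa/8)\gamma(A_0)$. Therefore
$$\kappa\,\gamma(A_0)/8\le C\sigma+4F(3\delta).$$

When $X\in U\setminus A$, (7) gives $\mathsf a\le1-\mathsf b\le C(1-\mathsf a-\mathsf b)$. Hence
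$$\mathbb E\mathsf a\le F(3\delta)+C\sigma+2\gamma(A_0)\le CN\big(\sigma+F(3\delta)\big).$$
For large $N_0$ we have $CN3^{-J}\le1/4$. Substituting in (8) yields $F(3\delta)\le\sigma$. ∎

### C.3 Deducing Theorem 2

Take $\Lambda$ and $N_0$ from Lemma 9 with $K=1$. Enlarge $N_0$ so that $N\ge N_0$ forces $\eta\le1$. Let the constant in the theorem be $\max(\Lambda,2N_0)$.

If $N<N_0$, then $\epsilon\ge2\eta+2$. The shift by $-2(1,\eta,\dots,\eta)$ is then allowed noise. It carries $P_+$ to $P_-$, and carries $A_+^\Pi$ to a set disjoint from $A_-^\infty$. So the bracket in (1) is at most $1$.

Now let $N\ge N_0$. Composing all the $\tau_j$ on the left with one permutation, we may assume that $\tau_j$ sends position $0$ to position $j$. For a uniformly random $j$, applying $\tau_j$ to a sample of $P_y$ and subtracting $y\eta\mathbf 1$ gives the law $\nu_y\otimes\gamma$.

Take compact sets $A\subset A_+^\Pi$ and $B\subset A_-^\infty$. Put $\tilde A=\bigcup_i\tau_iA$ and $\tilde B=\bigcup_j\tau_jB$. Because $\tau_j^{-1}\tau_i\in\Pi$, no point of $\tilde A$ is within $\epsilon$ of a point of $\tilde B$.

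Fix the coordinates $\omega$ outside the window. Let $a(x)$ indicate that $(x,\omega)+\eta\mathbf 1\in\tilde A$, and let $b(x')$ indicate that $(x',\omega)-\eta\mathbf 1\in\tilde B$. Then $a(x)b(x')=0$ whenever $\|x-x'\|\le\Lambda/N$. Applying Lemma 9 and integrating over $\omega$ gives $P_+(A)+P_-(B)\le1$. The theorem follows from (1). ∎

## D Proof of Theorem 3 (Critical Radius for the Union)

We restrict the problem to lines parallel to $\mathbf 1$ and verify (3) on each pair of nearby lines.

### D.1 One-dimensional Facts

**Lemma 12.** *Let $E,E'\subset\mathbb R$ be compact, with $\gamma(E)=\Phi(u)$ and $\gamma(E')=\Phi(v)$. If $|s-s'+h|>\delta\ge0$ for all $s\in E$ and $s'\in E'$, then $u+v\le|h|-\delta$.*

*Proof.* The Neyman–Pearson lemma gives $\gamma(E+h)\ge\Phi(u-|h|)$. By isoperimetry, the $\delta$-neighborhood of $E+h$ has measure at least $\Phi(u-|h|+\delta)$. This neighborhood is disjoint from $E'$. ∎

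Write $I_0=\gamma[\mu-r,\mu+r]$, $I_1=\gamma[\mu-R,\mu+r]$ and $I_2=\gamma[\mu-r,\mu+R]$.

**Lemma 13.** *Let $w,w'\ge0$, $u\le\mu+r$, $v\le r-\mu$ and $u+v\le r-R$. Then*
$$\begin{aligned}w\Phi(u)+w'\Phi(v)&\le\max\{w\Phi(\mu+r)+w'\Phi(-\mu-R),\ w\Phi(\mu-R)+w'\Phi(r-\mu)\}\\&=w\Phi(\mu+r)+w'\Phi(r-\mu)-\min(wI_1,w'I_2).\end{aligned}$$

*Proof.* Increase $u$ and $v$ within their bounds until $u+v=r-R$. Then $u\in[\mu-R,\mu+r]$. Along this segment, the derivative in $u$ is $\varphi(u)\big(w-w'e^{-(R-r)u-(R-r)^2/2}\big)$. The second factor is nondecreasing, so the maximum is at an endpoint. The equality is a rearrangement. ∎

**The threshold lies in $(1,2)$.** The function $\Gamma$ is continuous, even in $\mu$, and strictly decreasing in $\lambda$. At $(\lambda,\mu)=(1,0)$, the two terms in the maximum are different continuous functions, each with integral $1$. So $\Gamma(1,0)>1$, and $\lambda_*>1$.

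For the upper bound, use the equality in Lemma 13, together with $(s-t)_+\le s^2/(4t)$ and $\int p_+^2/p_-=e^{4\alpha^2}$. These give
$$\Gamma-1=I_0-\int\min(p_+I_1,p_-I_2)\le\frac{e^{4\alpha^2}I_1^2}{4I_2}-(I_1-I_0).$$
Let $\mu\to-\infty$. Uniformly in $\lambda\in[3/2,2]$, the quantities $I_1$, $I_2$ and $I_1-I_0$ have the order of $\varphi(\mu)/|\mu|$ times $e^{r|\mu|}$, $e^{R|\mu|}$ and $e^{-r|\mu|}$ respectively. Since $3r-R\le-\alpha/2$, we get $\Gamma<1$ outside a fixed compact interval of values of $\mu$.

At $\lambda=2$ we have $I_0=0$, so $\Gamma<1$ on that interval too. By compactness this persists for $\lambda$ slightly below $2$. Thus $\lambda_*<2$.

### D.2 The Inequality on a Pair of Lines

**Lemma 14.** *Let $\lambda_*<\lambda\le2$. There are $K\ge1$ and $\zeta>0$, depending only on $\lambda$ and $\alpha$, with the following property. Suppose that $m\in[1-\zeta,1]$, that $\|x-x'\|\le\zeta$, and that $u_i,v_j\in[-\infty,\infty)$ satisfy*
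$$u_i+v_i\le r-R+\zeta,\qquad u_i+v_j\le2r+\zeta(1+|x_i|+|x_j|)\tag{9}$$
*for all $i,j$. Then $a=\sum_iw_i^+(x)\Phi(u_i)$ and $b=\sum_jw_j^-(x')\Phi(v_j)$ satisfy*
$$ab\le e^{KV(x)-1/K}(1-a)(1-b).$$

*Proof.* Write $w_i=w_i^+(x)$, $w'_i=w_i^-(x')$, $V=V(x)$ and $g=(R-r)/2>0$. Assume $\zeta\le\min(g,1)$. Constants may depend on $\lambda$. We use $1-b=\sum_iw'_i\Phi(-v_i)$ and the standard bounds
$$-t\le(\log\Phi)'(t)\le1+\max(-t,0).\tag{10}$$
Since $-v_i\ge u_i+g$, (5) and (10) give
$$w_i\Phi(u_i)\le e^{C(1+V+|x_i|)}\min(1,e^{gu_i})\,w'_i\Phi(-v_i).\tag{11}$$

**A bound for all windows.** Call $i$ *near* if $|x_i|\le C_1(1+V)$, and *far* otherwise, where $C_1$ is large. By (4), near indices carry at least half the weight $w'$. So some near $j$ has $\Phi(-v_j)\le2(1-b)$.

Let $i$ be far. By (11), either $w_i\Phi(u_i)\le\frac14w'_i\Phi(-v_i)$, or $u_i\ge-C_2|x_i|$, where $C_2$ does not depend on $C_1$ or $\zeta$. In the second case put $s=2r+3\zeta|x_i|$. Then $u_i-s\le-v_j$ by (9), and (10) gives
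$$\Phi(u_i)\le e^{s(1+s+C_2|x_i|)}\,\Phi(u_i-s)\le2e^{\beta x_i^2/8}(1-b),$$
provided $C_1$ is large and $\zeta$ is small. By (4), for large $C_1$ these indices contribute at most $(1-b)/4$ to $a$. So all far indices together contribute at most $(1-b)/2$.

Let $u^*$ and $v^*$ be the maxima of $u_i$ and $v_i$ over near indices. Applying (11) to the near indices yields
$$a\le\Big(\tfrac12+e^{C(1+V)}\min(1,e^{gu^*})\Big)(1-b).\tag{12}$$
The same argument bounds $b$ in terms of $v^*$ and $1-a$. Multiplying the two bounds gives $ab\le e^{C(1+V)}(1-a)(1-b)$.

It now suffices to prove $ab\le(1-c)(1-a)(1-b)$ when $V$ is below a small constant. A large $K$ then covers both ranges of $V$.

**Typical windows.** Let $V\le1$. If $u^*\le-C_3$, with $C_3$ large, then (12) gives $a\le\frac34(1-b)$. This implies $b\le1-a$, and we are done. The case $v^*\le-C_3$ is symmetric. Assume therefore that $u^*,v^*>-C_3$.

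Fix $\lambda'\in(\lambda_*,\lambda)$, with corresponding values $r'>r$ and $R'<R$. By strict monotonicity and compactness, there is $c>0$ with $\Gamma(\lambda',\mu)\le1-3c$ for all $|\mu|\le C_3+r'$.

By (4), we can fix $T\ge2C_1$ so that indices with $|x_i|>T$ contribute at most $c$ to $a+b$. For small $\zeta$, the remaining indices satisfy $u_i+v_j\le2r'$ and $u_i+v_i\le r'-R'$. Define $\mu$ by letting $\mu+r'$ be the largest $u_i$ among them. Then $v_j\le r'-\mu$ for each of them. They include the near indices, so $|\mu|\le C_3+r'$.

Apply Lemma 13, with $r'$ and $R'$, to each remaining index. For small $V$, the weights $w_i$ and $w'_i$ equal $p_\pm(x_i)/(N\varphi(x_i))$ up to an error of $C(V+\zeta)/N$. The integrand of $\Gamma$, divided by $\varphi$, is nonnegative and $C$-Lipschitz, uniformly in $\mu$. By the definition of $V$,
$$a+b\le c+\Gamma(\lambda',\mu)+C(V+\zeta)\le1-c$$
once $V$ and $\zeta$ are small. Hence $ab=(1-a)(1-b)-(1-a-b)\le(1-c)(1-a)(1-b)$. ∎

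### D.3 Above the Threshold

We may assume $\lambda\le2$. Take $K,\zeta$ from Lemma 14 and then $\Lambda,N_0$ from Lemma 9. Put $\kappa=\Lambda/N$ and $D=d+\alpha^2$. We have $C_\lambda\sqrt d\le N\le d+1$. So a large $C_\lambda$ makes $N$ and $d$ as large, and $\kappa\sqrt D$ as small, as we wish. In particular $\kappa\le\min(\epsilon,\zeta)$ and $m\ge1-\zeta$.

Normalize the $\tau_j$ as in Section C.3. Take compact sets $A\subset A_+^\Pi\cap A_+^\infty$ and $B\subset A_-^\Pi\cap A_-^\infty$. Put $A_i=\tau_iA-\eta\mathbf 1$ and $B_j=\tau_jB+\eta\mathbf 1$. Then
$$\|z-z'+2\eta\mathbf 1\|>\epsilon_{ij}\qquad(z\in A_i,\ z'\in B_j),\tag{13}$$
where $\epsilon_{ij}=\epsilon$ for $i\ne j$ and $\epsilon_{ii}=2\epsilon$. The doubled distance arises because both inputs are robust to noise.

Let $e=\mathbf 1/\sqrt D$, and define
$$T_{y,i}(z)=\Big(\sum_{l=0}^dz_l+\beta z_i-\alpha^2ym\Big)\Big/\sqrt D .$$
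Under the Gaussian law $L_y(z_i)\,d\gamma(z)$, the variable $T_{y,i}$ is standard normal and has covariance $1/\sqrt D$ with every coordinate. So it is independent of $z-T_{y,i}(z)e$. Define $u_i(z)$ by
$$\Phi(u_i(z))=\gamma\{s\in\mathbb R:\ z+(s-T_{+,i}(z))e\in A_i\}.$$
Define $v_j(z')$ in the same way from $T_{-,j}$ and $B_j$.

Independence gives $P_+(A)=\int\Phi(u_i(z))L_+(z_i)\,d\gamma(z)$ for each $i$. Write $z=(x,\omega)$, with $x$ the window, and average over $i$:
$$P_+(A)=\iint a_\omega\,d\nu_+\,d\gamma(\omega),\qquad a_\omega(x)=\sum_iw_i^+(x)\,\Phi(u_i(x,\omega)).$$
The same formula expresses $P_-(B)$ through $\nu_-$ and $b_\omega(x')=\sum_jw_j^-(x')\Phi(v_j(x',\omega))$.

Let $z=(x,\omega)$ and $z'=(x',\omega)$, with $\|x-x'\|\le\kappa$. By (13), Lemma 12 applies with $h=2\eta\sqrt D-T_{+,i}(z)+T_{-,j}(z')$ and $\delta=(\epsilon_{ij}-\kappa)\sqrt D$. It gives
$$u_i(z)+v_j(z')\le(2\eta-\epsilon_{ij}+\kappa)\sqrt D+\frac{\Lambda+2\alpha^2+\beta|x_i-x'_j|}{\sqrt D}.$$
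We have $\eta\sqrt D\to\alpha$ as $d\to\infty$, while $(2-\lambda)\alpha=2r$ and $(2-2\lambda)\alpha=r-R$. So (9) holds when $C_\lambda$ is large.

By Lemma 14, the functions $a_\omega,b_\omega$ satisfy (3). Applying Lemma 9 and integrating over $\omega$ gives $P_+(A)+P_-(B)\le1$. Part 1 follows from (1). ∎

### D.4 Below the Threshold

We may assume $1<\lambda<\lambda_*$. Choose $\mu$ with $\Gamma(\lambda,\mu)>1$. Since $p_+/p_-$ is increasing, the first term in the maximum defining $\Gamma$ is the larger one exactly on a half-line $(s,\infty)$. For a full input $x\in\mathbb R^{d+1}$, define
$$f(x)=\operatorname{sign}\Big(T+\mu+\frac{\lambda\alpha}2\operatorname{sign}(x_0-s)\Big),\qquad T=\frac1{\sqrt d}\sum_{i=0}^dx_i.\tag{14}$$

Permutations preserve $T$. Noise changes $T$ by at most $\lambda\alpha+o(1)$, and it can change $\operatorname{sign}(x_0-s)$ only with probability $o(1)$. So, up to an event of probability $o(1)$, $f$ resists both attacks in each of the following cases:

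- $\operatorname{sign}(x_0-s)=y$ and $y(T+\mu)>\lambda\alpha/2$;
- $\operatorname{sign}(x_0-s)=-y$ and $y(T+\mu)>3\lambda\alpha/2$.

Given $y$, as $d\to\infty$, $T$ becomes $\mathcal N(y\alpha,1)$ and independent of $x_0$. The two conditions on $T$ have limiting probabilities $\Phi(y\mu+r)$ and $\Phi(y\mu-R)$. So the accuracy against the union is at least $\Gamma(\lambda,\mu)/2-o(1)$, whatever $\Pi$ is. ∎

## E Proof of Theorem 4 (Union of $\ell_\infty$ and $\ell_1$-Noise)

Write $p=p_0$ and $q=1-p_0$. The quantity $p\Phi(r)+q\Phi(-R)$ is continuous and strictly decreasing in $\lambda$. It is at least $1/2$ at $\lambda=1$ and below $1/2$ at $\lambda=2$. So $\lambda_1$ is well defined. For the first claim it suffices to take $\epsilon=\lambda_1\eta$.

Write $(x_1,\dots,x_d)=z+(s+y\alpha)\mathbf 1/\sqrt d$, with $z\perp\mathbf 1$. Then $s$ is standard normal, and $z$, $s$ and $(y,x_0)$ are independent. Take compact sets $A$ and $B$ of inputs robustly labeled $+1$ and $-1$ against the union, and fix $z$. For $i=\pm1$, let $\Phi(u_i)$ be the probability over $s$ that the input with $y=+1$ and $x_0=i$ lies in $A$. Define $\Phi(v_j)$ likewise for $y=-1$ and $B$.

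The $\ell_1$-adversary can flip $x_0$. So the values $s,s'$ counted by $u_i$ and $v_j$ satisfy $|s-s'+2\alpha|>\lambda_1\alpha$. If $i=j$, adding noise to both inputs improves this to $2\lambda_1\alpha$. Lemma 12 gives $u_i+v_j\le2r$ and $u_i+v_i\le r-R$.

We show that $P_+(A\mid z)+P_-(B\mid z)\le1$. This is clear if both $u_i$ equal $-\infty$. Otherwise put $\mu=\max_iu_i-r$. Lemma 13, with weights $(p,q)$ and $(q,p)$, gives
$$\begin{aligned}P_+(A\mid z)+P_-(B\mid z)&\le1+I_0-\min(pI_1,qI_2)-\min(qI_1,pI_2)\\&\le1+I_0-\min\{I_1,\ I_2,\ q(I_1+I_2)\}.\end{aligned}$$
Clearly $I_1,I_2\ge I_0$. Since $\cosh(\mu t)$ is nondecreasing in $t\ge0$,
$$\frac{I_1+I_2-I_0}{I_0}=\frac{\int_0^R\cosh(\mu t)\varphi(t)\,dt}{\int_0^r\cosh(\mu t)\varphi(t)\,dt}\ge\frac{\Phi(R)-1/2}{\Phi(r)-1/2}=\frac pq .$$
The last equality is the definition of $\lambda_1$. Thus $q(I_1+I_2)\ge I_0$ as well. Integrating over $z$ proves the first claim.

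For $\lambda<\lambda_1$, use the classifier (14) with $\mu=s=0$. An $\ell_1$-attack changes $T$ by at most $2/\sqrt d$. The computation in Section D.4 therefore gives accuracy at least $p\Phi(r)+q\Phi(-R)-o(1)$, where $r$ and $R$ are given by the same formulas if $\lambda<1$. The limit exceeds $1/2$. ∎

## F Proof of Claim 5 (Necessity of the Hypotheses)

For parts 1 and 2, take $f(x)=\operatorname{sign}(\sum_{i<N}x_i)$, which is invariant under $\Pi_{\rm win}$. Put $h=1+(N-1)\eta$ and $s^2=N-1+\alpha^{-2}$. Then $s=\Theta(\sqrt N)$ and $h/s=O(1)$. The accuracy against permutations is $\Phi(h/s)$. The accuracy against noise, and also against the union, is $\Phi((h-N\epsilon)/s)$.

In part 1, $2h-N\epsilon\ge1-2\eta\ge1/2$. So the two accuracies add up to at least $1+c/\sqrt N$. In part 2, $h-N\epsilon\ge1/2$, so the accuracy against the union is at least $1/2+c/\sqrt N$.

For part 3, let $f(x)=+1$ exactly when one of the $N$ positions that $x_0$ can reach holds a value above $t$. An input with label $+1$ is robustly correct if $x_0>t+\frac14$. An input with label $-1$ can be misclassified only if $x_0$, or one of at most $4N$ fixed weak features, exceeds $t-\frac14$. Hence
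$$2\Delta^{\max}\ge\Phi\big(-\alpha(t-\tfrac34)\big)-\Phi\big(-\alpha(t+\tfrac34)\big)-4N\,\Phi\big(-(t-\tfrac14)\big).$$
Take $t=C\log(2N)$ with $C$ large. Since $\alpha\le1$, the first term is at least $\Phi(-(t-\frac34))$. By (10), each subtracted term is then at most a quarter of the first. This gives $\Delta^{\max}\ge e^{-C\log^2(2N)}$. ∎
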